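\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{pf}[1][Proof]{\par\noindent{\sl #1}.\ }{\hfill$\Box$\par\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}

\title{\bf On the Efficiency of Generalized Score Matching with a Data-Driven Weight}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kume and Walker choose the weight in generalized score matching from the data, by a Box--Cox transformation towards normality, and argue heuristically that normalizing is optimal. We study when a data-driven weight can attain the Cram\'er--Rao bound. For smooth models with at least two parameters, under a mild tail condition, some Box--Cox weight is efficient at each parameter value if and only if the model is lognormal. In a multiparameter exponential family which is not a transformed normal family, no weight of any form is efficient outside a proper algebraic set of parameters. In general models, a class of weights with $q$ tuning constants fails almost everywhere once there are $4q+4$ parameters. Some restriction on the weight or the model is necessary: we construct a two parameter model, not transformable to normality, which has an efficient weight at every parameter value.
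\end{abstract}

\section{Introduction}

Let $X_1,\ldots,X_n$ be a sample from a density $f(x\mid\theta)$ on an interval, with $\theta\in\R^p$, and put $s_\theta=f'/f$. A prime denotes a derivative in the observation and $\nabla$ a gradient in $\theta$. Generalized score matching, see \cite{Hyv} and \cite{Yu}, selects a weight $w>0$ and minimizes
\begin{equation}\label{gsm}
\sum_{i=1}^n\left\{w(X_i)\,s_\theta^2(X_i)+2(w\,s_\theta)'(X_i)\right\}.
\end{equation}
The normalizing constant of $f$ is not needed.

\cite{KW} identify this as a Stein method of moments estimator, and also as ordinary score matching for $Y=g(X)$, where $g'=w^{-1/2}$. They propose to make $Y$ as nearly normal as possible. This leads to the weight $x^{2(1-\lambda_n)}$, where $\lambda_n$ is an estimate of the power in the transformation of \cite{BC}. Their theoretical results concern the consistency and asymptotic normality of the resulting estimator. Its optimality is supported by a heuristic and by numerical work.

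The closest results on efficiency are those of \cite{NYa,NYb}. They show that a given score matching estimator is efficient at $\theta$ exactly when the Fisher scores and the associated Wasserstein, or Stein, scores span the same space. \cite{KHR} and \cite{QR} bound the asymptotic variance through Poincar\'e inequalities. \cite{Ebner} obtain efficient Stein estimators by estimating $p$ separate test functions, whereas (\ref{gsm}) has only one function to choose.

These results do not say what can be achieved by estimating $w$. The limit of an estimated weight depends on the true $\theta$, so a different weight is available at each parameter value. We allow this dependence to be arbitrary, and obtain the following.

\begin{description}
\item 1. Let $p\ge2$ and assume the tail condition (\ref{tail}). Outside a null set of parameters, a Box--Cox weight is efficient only if $p=2$, $\lambda=0$ and the data are lognormal. This holds however $\lambda$ is selected, and is our main result (Theorem \ref{boxcox}).

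\item 2. For an exponential family with $p\ge2$ the weight may be unrestricted. Either the family is a transformed normal family, or the parameters at which some weight is efficient lie in a proper algebraic set (Theorem \ref{expfam}).

\item 3. In any regular model with $p\ge4q+4$, no member of a given $q$-parameter class of weights is efficient, outside a null set of parameters (Theorem \ref{qpar}).

\item 4. The exact normalizing transformation $\Phi^{-1}(F(x\mid\theta))$ is efficient at every $\theta$ only for normal location, scale and location--scale models, up to one fixed transformation (Theorem \ref{exact}).

\item 5. Normality is nevertheless not necessary for efficiency. There is a two parameter model containing the logistic distribution in which every $\theta$ has an efficient weight (Theorem \ref{logistic}).
\end{description}

Section 2 gives the asymptotic variance when the weight is estimated. Section 3 writes efficiency as an eigenvalue problem. Section 4 treats exponential families and Section 5 contains three illustrations. Section 6 proves the results for general models, and Section 7 states what remains open.

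\section{Generalized score matching with an estimated weight}

Let $\cX$ be an open interval and $\Theta\subset\R^p$ an open set. Smooth means $C^\infty$, and $\cP_k$ is the space of polynomials of degree at most $k$. Write $u=\nabla\log f$, so that $u'=\nabla s_\theta$. All models are assumed to be \emph{regular} in the following sense. The distribution function $F$ is smooth on $\cX\times\Theta$, the density $f=F'$ is positive, $\nabla F\to0$ at both ends of $\cX$, and $I=E(uu^\top)$ is finite and nonsingular. Since $fu=(\nabla F)'$, we have $E(u)=0$.

A \emph{weight} is a smooth positive function on $\cX$. Given $w$ and $\theta$, put
$$La=(wfa')'/f=wa''+(w'+ws_\theta)a'.$$
The estimating equation for (\ref{gsm}) is $\sum_i Lu(X_i)=0$; this is Lemma 3.2 of \cite{KW}. Let $\mathcal D$ consist of the smooth functions $a$ such that $a,La\in L^2(f)$ and $wfa'\to0$ at both ends. Call $w$ \emph{admissible} at $\theta$ if the components of $u$ belong to $\mathcal D$. This asks for the usual boundary condition and for a finite variance of the estimating function.

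\begin{lemma}\label{parts}
If $a,b\in\mathcal D$, then $E(wa'^2)<\infty$, $wfa'b\to0$ at both ends, and $E(b\,La)=-E(wa'b')$.
\end{lemma}

\begin{pf}
By Cauchy--Schwarz, $(wfa')^2\le F\,E\{(La)^2\}$. At the left end $\int f/F=\infty$, so $\liminf Fb^2=0$ and hence $\liminf|wfa'b|=0$. The right end is similar. Now $(wfa'b)'=fb\,La+wfa'b'$. Taking $b=a$ gives $E(wa'^2)<\infty$. The derivative is therefore integrable for all $a,b\in\mathcal D$, so $wfa'b$ has limits at the ends, and these must be zero.
\end{pf}

For an admissible weight define
$$G=E(wu'u'^\top),\qquad V(w,\theta)=G^{-1}E\{Lu\,(Lu)^\top\}\,G^{-1}.$$
The matrix $G$ is nonsingular because no nontrivial combination of the scores is constant. Multiplying $w$ by a constant does not change $V$. Under a smooth change of variable $y=g(x)$ which does not involve $\theta$, the weight becomes $wg'^2$, while $u$, $Lu$, $G$ and admissibility are unchanged; see \cite{GL} and \cite{KW}. Thus any one weight can be reduced to $w=1$.

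The next lemma is a standard two-step argument; compare Theorem 3.10 of \cite{Ebner}. It shows that $V$ remains the asymptotic variance when the weight is estimated, whatever the rate of convergence. Let $w_\xi(x)$ be smooth in $(x,\xi)$, with $\xi$ in an open subset of $\R^q$, and write $\Lambda(x,\theta,\xi)$ for the corresponding function $Lu$.

\begin{lemma}\label{plug}
Let $\theta_0$ be the true parameter. Suppose $\sum_i\Lambda(X_i,\theta_n,\xi_n)=0$ and $(\theta_n,\xi_n)\to(\theta_0,\xi_0)$ in probability. On a neighbourhood of $(\theta_0,\xi_0)$, suppose that each $w_\xi$ is admissible at $\theta_0$, that $\nabla\Lambda$ has an integrable envelope, and that $\partial_\xi\Lambda(\cdot,\theta_0,\xi)$ has a square integrable envelope. Suppose also that, at $\theta_0$, $w_{\xi_0}f\nabla u'\to0$ at both ends. Then $\sqrt n(\theta_n-\theta_0)$ converges in law to $N(0,V(w_{\xi_0},\theta_0))$.
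\end{lemma}

\begin{pf}
The functions $\Lambda(\cdot,\theta_0,\xi)$ have mean zero and are Lipschitz in $\xi$ with a square integrable constant. They form a Donsker class, and so
$$n^{-1/2}\sum_i\{\Lambda(X_i,\theta_0,\xi_n)-\Lambda(X_i,\theta_0,\xi_0)\}\to0$$
in probability \citep[Example 19.7 and Lemma 19.24]{vdV}. With $\partial_i=\partial/\partial\theta_i$, we have $\partial_i\Lambda_j=L(\partial_iu_j)+wu_i'u_j'$, whose mean at $(\theta_0,\xi_0)$ is $G_{ij}$. A first order expansion in $\theta$, the uniform law of large numbers and the central limit theorem give the result.
\end{pf}

We say that $w$ is \emph{efficient at} $\theta$ if it is admissible and $V(w,\theta)=I^{-1}$. In the setting of Lemma \ref{plug}, a rule for choosing the weight attains the Cram\'er--Rao bound exactly when its limit is efficient at the true parameter.

\section{Method of moments and efficient weights}

The criterion in the next lemma is the weighted, one dimensional form of Theorem 3 of \cite{NYa}. We include a proof, together with the consequences that we need.

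\begin{lemma}\label{crit}
An admissible weight is efficient at $\theta$ if and only if, for some matrix $C$,
\begin{equation}\label{eig}
Lu=-Cu,\qquad\mbox{or equivalently}\qquad wfu'=-C\,\nabla F.
\end{equation}
In that case a linear change of parameter makes $G$ diagonal and gives $Lu_j=-\mu_ju_j$, with $0<\mu_1<\cdots<\mu_p$. The zeros of each $u_j'$ are then simple, and $1,u_1,\ldots,u_p$ are linearly independent on every subinterval.
\end{lemma}

\begin{pf}
Lemma \ref{parts} gives $E(Lu\,u^\top)=-G$, whence
\begin{equation}\label{excess}
V-I^{-1}=\mbox{Var}(G^{-1}Lu+I^{-1}u).
\end{equation}
So efficiency means $Lu=-GI^{-1}u$. Conversely, $Lu=-Cu$ forces $G=CI$. The two forms of (\ref{eig}) are equivalent by the boundary conditions.

Choose linear coordinates in which $I$ is the identity and $G=\mbox{diag}(\mu_j)$. If $\mu_i=\mu_j$ with $i\ne j$, then $wf(u_iu_j'-u_ju_i')$ is constant. The constant is zero by Lemma \ref{parts}, so $u_i$ and $u_j$ are proportional, which is impossible. If $u_j'=u_j''=0$ at a point, then $u_j=0$ there too, and uniqueness for the differential equation gives $u_j\equiv0$. Finally, on any subinterval, $1,u_1,\ldots,u_p$ are nonzero eigenfunctions with distinct eigenvalues.
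\end{pf}

When no weight is efficient, the bound usually cannot be approached either.

\begin{lemma}\label{gap}
Fix $\theta$. Suppose the vectors $u'$ and $\nabla F$ never vanish, and the components of $u'$ are linearly independent on every subinterval. If no weight is efficient at $\theta$, then $\inf_w\mathrm{tr}\{I\,V(w,\theta)\}>p$, the infimum being over all admissible weights.
\end{lemma}

\begin{pf}
Otherwise there are weights $w_k$ for which (\ref{excess}) tends to zero. Scale them so that $K_k=IG_k^{-1}$ has norm one, and pass to a subsequence with $K_k\to K\neq0$. Since $K_kL_ku\to-u$ in $L^2(f)$, integration gives $w_kfK_ku'\to-\nabla F$ pointwise. On the dense set where $Ku'\ne0$, the vector $\nabla F$ therefore lies in the range of $K$. The components of $\nabla F$ are linearly independent, so $K$ is invertible. It follows that $w_k$ converges everywhere to the weight $w=|\nabla F|/(f|Ku'|)$, and that $wfu'=-K^{-1}\nabla F$. This weight is admissible and efficient, a contradiction.
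\end{pf}

We identify a function $a$ with the vector field $a\,d/dx$, so that $[a,b]=ab'-ba'$. We shall use the following classical result; see Chapter 2 of \cite{Olver}.

\medskip\noindent
{\bf Lie's theorem.} {\it Let $\mathfrak a$ be a Lie algebra of smooth vector fields on an interval, of finite dimension $d\ge2$, in which no nonzero member vanishes on a subinterval. Then $d\le3$, and near any point where some member is nonzero there is a coordinate $h$ such that $\mathfrak a=\{R(h)\,d/dh:R\in\cP_{d-1}\}$.}

\medskip\noindent
The theorem is often stated for analytic fields. The smooth case follows by taking the nonvanishing member to be $d/dt$, for then all coefficients solve a linear differential equation with constant coefficients. The use of these algebras to study second order operators is also classical; see \cite{KO}.

\section{Multiparameter exponential family}

For exponential families we can treat all weights at once.

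\begin{theorem}\label{expfam}
Let $f(x\mid\theta)\propto\exp\{\theta^\top T(x)+c(x)\}$, with $p\ge2$, and let $\cE$ be the set of $\theta$ at which some weight is efficient. Exactly one of the following holds.
\begin{description}
\item (i) $p=2$, and there is a diffeomorphism $h:\cX\to\R$ such that $h(X)$ is normal for every $\theta$. The weight $1/h'^2$ is then efficient at every $\theta$.
\item (ii) $\cE$ is contained in the zero set of a nonzero polynomial.
\end{description}
\end{theorem}

\begin{pf}
In case (i), efficiency follows from (\ref{eig}), so (ii) fails. Conversely, suppose that (ii) fails. Let $W$ be the span of $1,T_1,\ldots,T_p$. By Lemma \ref{crit}, these functions are linearly independent on every subinterval. Hence the direction of $T'$ is not constant on any interval, and $T'$ and $T''$ are linearly independent on a dense set.

{\sl Step 1: vector fields preserving $W$.} Let $\mathcal S$ be the space of smooth pairs $(a,b)$ such that $aT''+bT'\in W^p$. The pair is determined by $aT''+bT'$, so $\mathcal S$ has finite dimension. Define a linear map on $\mathcal S$ by
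$$M_\theta(a,b)=b-a'-a(c'+\theta^\top T').$$
It is affine in $\theta$ and takes values in a fixed finite dimensional space. If $w$ is efficient at $\theta$, then $(w,w'+ws_\theta)$ is in its kernel. All minors of order $\dim\mathcal S$ thus vanish on $\cE$, and so vanish identically. Solving over the rational functions of $\theta$ and clearing denominators, we obtain a nonzero polynomial map $\theta\mapsto(a_\theta,b_\theta)\in\mathcal S$ with
$$b_\theta=a_\theta'+a_\theta(c'+\theta^\top T').$$
The polynomial $a_\theta$ is nonzero. Let $a^*_\theta$ be its homogeneous part of highest degree, say $d$. The part of $(a_\theta,b_\theta)$ of degree $d+1$ is $(0,a_\theta^*\,\theta^\top T')$. Therefore
$$a_\theta^*\,\theta^\top T'\in\mathfrak a:=\{\zeta:\zeta T'\in W^p\}\quad\mbox{for all }\theta.$$
Here $\mathfrak a$ is the Lie algebra of smooth vector fields preserving $W$. It has finite dimension. If $\zeta\in\mathfrak a$ vanishes on a subinterval, then $\zeta T'\equiv0$ and so $\zeta\equiv0$.

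For $x$ in some interval, $a_\theta^*(x)\,\theta^\top T'(x)$ is a nonzero polynomial in $\theta$. If $\dim\mathfrak a=1$, these polynomials are multiples of a single one, which has finitely many linear factors. The direction of $T'$ would then be constant on the interval. Hence $\dim\mathfrak a\ge2$.

{\sl Step 2: $W$ consists of polynomials.} By Lie's theorem, on some interval $J$ the space $W$ is preserved by $d/dh$ and $h\,d/dh$. The first operator equals the commutator of the two, so its powers have zero trace and it is nilpotent on $W$. Thus $W=\cP_p(h)$ on $J$. Extend $h$ to $\cX$ as a member of $W$, and let $\zeta\in\mathfrak a$ be the field equal to $d/dh$ on $J$. The function $\zeta h'\in W$ equals one on $J$, and so everywhere. Hence $h$ is a global coordinate and $\zeta$ is $d/dh$ throughout. Nilpotence now gives $W=\cP_p(h)$ on $\cX$. From here on we take $x=h$.

{\sl Step 3: degrees.} We compare degrees in the manner of \cite{Bochner}. Let $w$ be efficient at $\theta$ and put $b=w'+ws_\theta$. Since $L$ preserves $\cP_p$, both $b=Lx$ and $2w=Lx^2-2xb$ are polynomials. Moreover $Lx^p=px^{p-2}\{(p-1)w+xb\}$, so $(p-1)w+xb\in\cP_2$. If $\deg w\ge3$ this gives $\deg b=\deg w-1$, and otherwise it gives $\deg b\le1$. Thus the rational function $s_\theta=(b-w')/w$ is bounded at infinity unless $w$ is constant, and in that case $s_\theta$ is affine.

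The set $\cE$ lies in no hyperplane, so the differences $s_\theta-s_{\tilde\theta}=(\theta-\tilde\theta)^\top T'$, for $\theta,\tilde\theta\in\cE$, span $\cP_{p-1}$. They grow at most linearly, so $p=2$. Also some $s_{\theta_1}$, with $\theta_1\in\cE$, is unbounded at infinity. It is affine and its efficient weight is constant. Consequently every $s_\theta$ is affine. The boundary condition at $\theta_1$ gives $f\to0$ at both ends, so $\cX=\R$ and the family is normal.
\end{pf}

The assumption $p\ge2$ is needed. If $p=1$ and $u'>0$, then $w=-\nabla F/(fu')$ is positive and satisfies (\ref{eig}). This weight corresponds to the optimal test function of \cite{Ebner}.

\section{Illustrations: gamma, Weibull and logistic models}

We begin with the two models studied by \cite{KW}. When $p=2$, equation (\ref{eig}) requires $\partial_1F/\partial_2F$ and $u_1'/u_2'$ to be related by an invertible linear fractional map.

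For the gamma model with shape $\alpha$ and rate $\beta$, we have $u_1'/u_2'=-1/x$, while $\partial_\alpha F/\partial_\beta F\sim(\beta/\alpha)\log x$ as $x\to0$. For the Weibull model with shape $k$ and scale $\kappa$, put $t=k\log(x/\kappa)$. Then $\partial_kF/\partial_\kappa F$ is proportional to $t$, while $u_1'/u_2'$ is proportional to $e^{-t}-1-t$. In both models, therefore, no weight is efficient at any parameter value. By Lemma \ref{gap}, at each parameter value the loss is bounded away from zero over all weights.

These examples and Theorem \ref{expfam} might suggest that a two parameter model can have efficient weights everywhere only if it is a transformed normal family. That is false.

\begin{theorem}\label{logistic}
There is a regular two parameter model on $\R$, containing the logistic location family, in which every $\theta$ has an efficient weight. Its Fisher scores are bounded, so it is not a transformed normal family.
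\end{theorem}

\begin{pf}
We describe a density through the law $\nu$ of $-s(X)$. This is the one dimensional moment map, whose connection with Stein kernels is due to \cite{Fathi}. We then move $\nu$ along an eigenfunction. In this proof primes denote derivatives in $y$.

Let $\mathcal B$ be the real Banach algebra of functions which are continuous on $|y|\le2$, holomorphic inside, and real on the real axis. Let $\mathcal N$ be the affine subspace where $\int_{-1}^1\nu=1$ and $\int_{-1}^1y\nu=0$. For $\nu\in\mathcal N$ near the constant $1/2$, and $a\in\mathcal B$, put
$$m(y)=\int_y^1t\nu(t)\,dt,\qquad\bar a=a-\int_{-1}^1\nu a,\qquad K_\nu a(y)=\int_0^y\frac1{m(t)}\Big(\int_t^1\nu\bar a\Big)dt.$$
Both $m$ and the inner integral vanish at $\pm1$. Division by $1-y^2$ is a bounded operation on such functions, and $m/(1-y^2)$ is close to $1/4$. So $K_\nu$ is an operator on $\mathcal B$ depending smoothly on $\nu$. It is compact, by the Arzel\`a--Ascoli theorem. The equation $a=rK_\nu a$ says that $a(0)=0$ and that $\phi=\bar a$ satisfies
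\begin{equation}\label{leg}
(m\phi')'=-r\nu\phi.
\end{equation}

For $\nu=1/2$ and $r=3$ this is Legendre's equation, whose solutions in $\mathcal B$ are the multiples of $y^2-1/3$. The form $\int\nu\bar b\,K_\nu a=\int m(K_\nu a)'(K_\nu b)'$ is symmetric. Pairing with $y^2-1/3$ therefore shows that $K_{1/2}a-a/3=y^2$ has no solution, so the eigenvalue $1/3$ is algebraically simple. The implicit function theorem gives a solution $(r_\nu,\phi_\nu)$ of (\ref{leg}), close to $(3,y^2-1/3)$ and smooth in $\nu$.

The functions $1$ and $y$ solve (\ref{leg}) with $r=0$ and $r=1$, so $\int\nu\phi_\nu=\int y\nu\phi_\nu=0$. Hence
$$\partial_\alpha\nu=\nu\phi_\nu,\qquad\nu|_{\alpha=0}=1/2,$$
is a smooth differential equation in $\mathcal N$, and has a solution for small $|\alpha|$. Along it,
\begin{equation}\label{flow}
\partial_\alpha m=\frac{m(y\phi'-\phi)}{r-1},\qquad
\partial_\alpha\Big(\frac\nu m\Big)=\frac\nu m\,\frac{r\phi-y\phi'}{r-1}=-\frac{\phi''}{r-1}.
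\end{equation}
For the first identity, both sides vanish at $1$ and have derivative $-y\nu\phi$. The second then follows from (\ref{leg}).

By (\ref{flow}) there is a function $\chi(y,\alpha)$ with $\chi'=\nu/m$, $\partial_\alpha\chi=-\phi'/(r-1)$ and $\chi(0,0)=0$. For each $\alpha$ it is a diffeomorphism from $(-1,1)$ onto $\R$. Take $\theta=(\tau,\alpha)$ and
$$X=\tau+\chi(Y,\alpha),\qquad Y\sim\nu.$$
At $\alpha=0$ we have $\chi=\log\{(1+y)/(1-y)\}$, so $X$ is logistic. In general, at $x=\tau+\chi(y,\alpha)$ we have $f=m$ and $s_\theta=-y$. The Fisher scores are
$$u_1=y,\qquad u_2=\partial_\alpha\log m+y\,\partial_\alpha\chi=-\phi/(r-1).$$
They are bounded, nonzero and orthogonal. Also $\partial_\tau F=-m$ and $\partial_\alpha F=m\phi'/\{r(r-1)\}$ vanish at the ends, so the model is regular.

Choose $w=\nu/m$, regarded as a function of $x$. Then $wf\,d/dx=m\,d/dy$ and $La=(ma')'/\nu$. So $w$ is admissible, $Lu_1=-u_1$ and $Lu_2=-ru_2$. Lemma \ref{crit} completes the proof.
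\end{pf}

\section{Theoretical results for general models}

Call a subset of $\Theta$ \emph{thin} if it is covered by countably many smooth hypersurfaces. A thin set has Lebesgue measure zero. For models on $(0,\infty)$ we use the condition that, for each $\theta$,
\begin{equation}\label{tail}
F=O(xf)\ \mbox{ as }x\to0,\qquad 1-F=O(xf)\ \mbox{ as }x\to\infty.
\end{equation}
It holds, for example, whenever $\log X$ has a log-concave density.

\begin{theorem}\label{boxcox}
Consider a regular model on $(0,\infty)$ satisfying (\ref{tail}), with $p\ge2$. There is a thin set outside which the following holds: if $x^{2(1-\lambda)}$ is efficient at $\theta$ for some $\lambda\in\R$, then $p=2$, $\lambda=0$ and $f(\cdot\mid\theta)$ is lognormal. In particular, every $\theta$ has an efficient Box--Cox weight if and only if $p=2$ and every member of the model is lognormal.
\end{theorem}

By a \emph{$q$-parameter class} we mean weights $w_\xi(x)$, smooth in $(x,\xi)$ for $\xi$ in an open subset of $\R^q$, such that $1$ and the $q$ functions $\partial\log w_\xi/\partial\xi_k$ are linearly independent for each $\xi$. The Box--Cox weights form such a class with $q=1$. The next result needs no tail condition.

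\begin{theorem}\label{qpar}
For any regular model and any $q$-parameter class with $p\ge4q+4$, the set of $\theta$ at which some member of the class is efficient is thin.
\end{theorem}

The plan is to differentiate (\ref{eig}) in $\theta$ and use the symmetry of mixed derivatives. Nothing has been assumed about the set where (\ref{eig}) holds, or about how the weight varies on it, so the differentiation must first be justified.

For $\cE\subset\Theta$, let $\cE^*$ consist of the points $\theta_0\in\cE$ with the following property: every smooth function near $\theta_0$ which vanishes on $\cE$ has zero gradient at $\theta_0$. Each point of $\cE\setminus\cE^*$ has a neighbourhood in which $\cE$ lies in a hypersurface. Taking a countable subcover shows that
\begin{equation}\label{thin}
\cE\setminus\cE^*\ \mbox{ is thin.}
\end{equation}

\begin{lemma}\label{pieces}
For a $q$-parameter class, the triples $(\theta,\xi,C)$ such that $w_\xi$ is efficient at $\theta$, with matrix $C$ in (\ref{eig}), form a countable union of pieces $\{(\theta,\xi(\theta),C(\theta)):\theta\in\cE\}$. On each piece, $\xi(\cdot)$ and $C(\cdot)$ are smooth on an open set containing $\cE$.
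\end{lemma}

\begin{pf}
At such a triple, the derivative of $w_\xi fu'+C\nabla F$ in the direction $(\dot\xi,\dot C)$ is $w_\xi f(\ell u'-\dot CC^{-1}u')$, where $\ell=\dot\xi^\top\partial_\xi\log w_\xi$. Suppose this vanishes for all $x$. Then $\ell(x)$ is an eigenvalue of $\dot CC^{-1}$ on the dense set where $u'\ne0$. By continuity $\ell$ is constant, so $\dot\xi=0$, and then $\dot C=0$. We can therefore select $q+p^2$ scalar equations from (\ref{eig}), each a component evaluated at a point, with a nonsingular Jacobian in $(\xi,C)$. Apply the implicit function theorem and take a countable subcover.
\end{pf}

Fix a piece and a point $\theta_0\in\cE^*$. Use the linear coordinates of Lemma \ref{crit} at $\theta_0$, allowing any rescaling of the individual coordinates. Make a fixed change of variable, from $x$ to $y$, so that $w_{\xi(\theta_0)}=1$. Primes, $f$, $F$ and $s$ now refer to $y$. At $\theta_0$, let $U$ be the span of the $u_j$, let $U'$ be the span of the $u_j'$, and put $\ell_i=\partial_i\log w_{\xi(\theta)}$. Since $u_j''=-su_j'-\mu_ju_j$,
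\begin{equation}\label{br}
[u_i',u_j']=\mu_iu_iu_j'-\mu_ju_ju_i'.
\end{equation}

\begin{lemma}\label{keylem}
At $\theta_0$, for all $i$ and $j$,
\begin{equation}\label{key}
[u_i',u_j']+(\mu_i-\mu_j)(\ell_iu_j'+\ell_ju_i')-\mu_j\ell_i'u_j+\mu_i\ell_j'u_i+(\ell_i'u_j'-\ell_j'u_i')'\in U'.
\end{equation}
\end{lemma}

\begin{pf}
Write $u_{ij}=\partial_i\partial_j\log f$ and $B_{ij}=\ell_i'u_j'-\mu_j\ell_iu_j$. As $\theta_0\in\cE^*$, both forms of (\ref{eig}) may be differentiated at $\theta_0$. We have $(\partial_iL)a=\ell_iLa+(u_i'+\ell_i')a'$, so the first form gives
$$(L+\mu_j)u_{ij}+u_i'u_j'+B_{ij}\in U.$$
Interchanging $i$ and $j$ and subtracting,
\begin{equation}\label{mixed}
(\mu_i-\mu_j)u_{ij}-B_{ij}+B_{ji}\in U.
\end{equation}
The components of $\nabla F/f$ lie in $U'$, so the second form gives
$$u_{ij}'+(u_i+\ell_i)u_j'+\mu_j(\partial_i\partial_jF)/f\in U'.$$
Multiply by $\mu_i$, interchange $i$ and $j$, and subtract, to get
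$$(\mu_i-\mu_j)u_{ij}'+\mu_i(u_i+\ell_i)u_j'-\mu_j(u_j+\ell_j)u_i'\in U'.$$
Eliminating $u_{ij}'$ with the derivative of (\ref{mixed}), and using (\ref{br}), yields (\ref{key}).
\end{pf}

\begin{pf}[Proof of Theorem \ref{qpar}]
By (\ref{thin}) and Lemma \ref{pieces}, it suffices to show that $\cE^*$ is empty for every piece. Suppose $\theta_0\in\cE^*$. The $\ell_i$ span a space of dimension at most $q$, so
$$\mathcal K=\Big\{a\in\R^p:\ \sum_ia_i\ell_i\equiv0,\ \sum_ia_i\mu_i\ell_i\equiv0\Big\}$$
has dimension $d\ge p-2q\geq 2$. For $a,b\in\mathcal K$, multiply (\ref{key}) by $a_ib_j$ and sum. Every term containing $\ell$ disappears, leaving $[a^\top u',b^\top u']\in U'$.

A basis of $\{a^\top u':a\in\mathcal K\}$ is linearly independent on every subinterval, so its Wronskian is nonzero at some point. The space therefore has a basis $e_0,\ldots,e_{d-1}$ in which $e_k$ vanishes there to order exactly $k$. For $k\ne l$, the bracket $[e_k,e_l]$ vanishes to order exactly $k+l-1$. All the orders $0,\ldots,2d-4$ occur, so $2d-3\le\dim U'=p$. This gives $p\le4q+3$, a contradiction.
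\end{pf}

For Theorem \ref{boxcox} we need two more lemmas. The first shows that an efficient Box--Cox power cannot move with $\theta$.

\begin{lemma}\label{still}
Assume (\ref{tail}) and $p\ge2$, and consider a piece for the Box--Cox class, with power $\lambda(\theta)$. If $\theta_0\in\cE^*$ and $\lambda_0=\lambda(\theta_0)\ne0$, then $\nabla\lambda(\theta_0)=0$.
\end{lemma}

\begin{pf}
Take $y=x^{\lambda_0}$ and divide the weights by $\lambda_0^2$, so that the weight at $\theta_0$ is one. Then $\ell_i=\kappa_i\log y$, where $\kappa_i=-2\partial_i\lambda/\lambda_0$. For either sign of $\lambda_0$, condition (\ref{tail}) gives $\varrho:=F/f=O(y)$ as $y\to0$. Put
$$R_1(y)=\int_0^y\varrho(t)\,dt,\qquad R_2(y)=\int_0^yR_1(t)\,dt/t.$$
Both are positive and $O(y^2)$.

We first show that each $u_k$ has a finite nonzero limit at $0$. For small $\delta$, the contraction principle gives a bounded solution on $(0,\delta]$ of
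$$\phi(y)=1-\mu_k\int_0^y\frac1{f(t)}\Big(\int_0^tf\phi\Big)dt.$$
It satisfies $L\phi=-\mu_k\phi$, $\phi(0+)=1$ and $f\phi'=O(F)$. The function $f(\phi u_k'-u_k\phi')$ is constant. The constant is zero, because $fu_k'\to0$ and, by the integrability of $u_k$, $\liminf F|u_k|=0$. So $u_k$ is a nonzero multiple of $\phi$ near $0$. Rescale the parameters so that $u_k(0+)=1$ for all $k$. From $fu_k'=-\mu_k\int_0^yfu_k$ we obtain
$$u_k'=-\mu_k\varrho\,\{1+o(1)\},\qquad u_k=1+O(R_1).$$

Fix $i\ne j$ and put $z=\kappa_iu_j-\kappa_ju_i$. The bracket (\ref{br}) and the members of $U'$ are $O(\varrho)$. Hence (\ref{key}) becomes
\begin{equation}\label{end}
(z'/y)'+(Lz)/y=\{\gamma+o(1)\}\,\varrho\,|\log y|,\qquad\gamma=(\mu_j-\mu_i)(\kappa_i\mu_j+\kappa_j\mu_i).
\end{equation}
The right side is integrable at $0$ and $z'/y$ is bounded. So the limit of $Lz$ at $0$ must vanish, which means that
\begin{equation}\label{first}
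\kappa_i\mu_j=\kappa_j\mu_i.
\end{equation}
It follows that $Lz=O(R_1)$, and that $z'/y=(yf)^{-1}\int_0^yf\,Lz=O(R_1)$.

Suppose $\gamma\ne0$. Integrating (\ref{end}) from $0$ gives $R_1|\log y|=O(R_1+R_2)$, and so $R_1\le R_2$ for small $y$. Then $(R_2/y)'=(R_1-R_2)/y^2\le0$ near $0$. This is impossible, since $R_2/y$ is positive and tends to zero as $y\to0$. Thus $\gamma=0$, and with (\ref{first}) we get $\kappa_i=\kappa_j=0$.
\end{pf}

The second lemma deals with points where the weight is stationary.

\begin{lemma}\label{stat}
Let $p\ge2$. For a piece of any $q$-parameter class, let $\cE_0$ be the set of points of $\cE^*$ at which all $\ell_i$ vanish identically. At every point of $\cE_0$ outside a thin set, $p=2$ and $g(X)$ is normal, where $g'=w_{\xi(\theta)}^{-1/2}$.
\end{lemma}

\begin{pf}
Fix a point of $\cE_0$ and let $W$ be the span of $1$ and $U$. By (\ref{key}), $U'$ is a Lie algebra, so $p\le3$.

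{\sl Step 1: if $p=3$, then $W=\cP_3(y)$ and $s$ is affine.} Near a point where $u'\ne0$, Lie's theorem gives $U'=\{R(h)/h':R\in\cP_2\}$. Let dots denote derivatives in $h$, let $\sigma$ be the derivative of the log density of $h$, and regard $A=h'^2$ as a function of $h$. If $a\in U$ and $a'=R(h)/h'$, then $La=\dot R+\sigma R$. Since $L$ is a bijection of $U$, there is a linear bijection $M$ of $\cP_2$ with
\begin{equation}\label{res}
\frac{d}{dh}(\dot R+\sigma R)=\frac{MR}{A}.
\end{equation}
Taking $R=1,h,h^2$ gives
$$A\sigma=M(h)-hM(1),\qquad 2A=M(h^2)-2hM(h)+h^2M(1).$$
So $A\in\cP_4$ and $\sigma$ is rational. By (\ref{res}), $R/A$ is the derivative of a rational function for every complex polynomial $R$ of degree at most two. If $A$ had a root $h_0$ of multiplicity $k\le3$, then $(h-h_0)^{k-1}/A$ would have a simple pole, which is impossible for such a derivative. So $A$ is constant or a multiple of $(h-h_0)^4$. Accordingly $h$ or $1/(h-h_0)$ is affine in $y$, and in both cases $U'=\cP_2(y)$ locally.

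Thus $u''''=0$ on a dense set, and $W=\cP_3(y)$ on the whole interval. Both $Ly=s$ and $Ly^3=6y+3y^2s$ lie in $\cP_3$, so $s$ is affine.

{\sl Step 2: the possibilities for $p=2$.} By (\ref{br}) and (\ref{key}), we can add constants to $u_1$ and $u_2$ to obtain functions $P$ and $Q$ with
$$PQ'=rQP',\qquad r=\mu_2/\mu_1>1.$$
Since $E(P'Q')=G_{12}=0$, the product $P'Q'$ changes sign at some point. The zeros of $P'$ and $Q'$ are simple, so exactly one of them vanishes there. If it is $P'$, the equation forces a double zero of $P$ and a simple zero of $Q$, and the leading coefficients give $r=1/2$. So it is $Q'$, and the same comparison gives $r=2$.

Now $Q/P^2$ is locally constant where $P\ne0$. The zeros of $P$ have finite order, so by smoothness $Q=cP^2$ throughout, for one constant $c\ne0$. Both $LP+\mu_1P$ and $L(P^2)+2\mu_1P^2$ are constant. As $L(P^2)=2P\,LP+2P'^2$, we find that $P'^2$ is affine in $P$. Hence $P''$ is constant, and there are two cases.
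\begin{description}
\item (a) $P$ is affine. Then $s=LP/P'$ is affine. The boundary condition gives $f\to0$ at both ends, so $y$ ranges over $\R$ and is normal.
\item (b) $P$ is quadratic, with vertex $y_1$. Put $t=y-y_1$. Then $W$ is spanned by $1,t^2,t^4$. Also $Lt^2=2+2ts$ is affine in $t^2$, so $ts=c_0+c_1t^2$.
\end{description}

{\sl Step 3: the case $p=3$ and case (b) occur only on thin sets.} Return to the variable $x$, and with $w=w_{\xi(\theta)}$ put $D=w^{1/2}\partial_x$ and $S=D\log(fw^{1/2})$. These are smooth in $(x,\theta)$, and at each $\theta$ they represent $d/dy$ and $s$. At points of $\cE_0$, the gradient $\nabla$ commutes with the powers of $D$, and $\nabla S=Du$.

If $p=3$, then $D^2S=0$ on $\cE_0$, so $D^3u=0$ on $\cE_0^*$. This contradicts Step 1. Hence $\cE_0^*$ is empty and $\cE_0$ is thin.

Let $\cE_b\subset\cE_0$ be the set where (b) holds, and suppose $\theta_0\in\cE_b^*$. Choose $k$ with $D^4u_k\ne0$ at $\theta_0$. For $x$ in a small interval and $\theta$ near $\theta_0$, the function $t=D^3u_k/D^4u_k$ is smooth, and on $\cE_b$ it is the $t$ of case (b). So $Dt=1$ and $D^3(tS)=0$ on $\cE_b$. Differentiating at $\theta_0$ shows that $\partial_kt$ is constant in $x$, and that
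$$(\partial_kt)\,D^3S+D^3(t\,Du_k)=0.$$
Where $t\neq0$, the first term is a constant multiple of $t^{-4}$, while the second is a nonzero multiple of $t$. This is impossible, so $\cE_b$ is thin.
\end{pf}

\begin{pf}[Proof of Theorem \ref{boxcox}]
By Lemma \ref{pieces} it is enough to consider one piece. Applying (\ref{thin}) to $\{\theta\in\cE:\lambda(\theta)=0\}$ shows that $\nabla\lambda=0$ on this set, apart from a thin subset. Lemma \ref{still} and (\ref{thin}) give the same conclusion where $\lambda\ne0$. Hence $\cE\setminus\cE_0$ is thin. By Lemma \ref{stat}, outside a further thin set, $p=2$ and the Box--Cox transform of $X$ is normal. The transform has range $\R$ only when $\lambda=0$. This proves the first assertion.

If every $\theta$ has an efficient Box--Cox weight, then $p=2$ and the log density of $\log X$ is quadratic for a dense set of $\theta$. By smoothness this holds for all $\theta$. Conversely, in a regular two parameter lognormal model the weight $x^2$ satisfies (\ref{eig}).
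\end{pf}

One might attribute the inefficiency to the fact that a power transformation normalizes only approximately. We therefore consider exact normalization, $z_\theta(x)=\Phi^{-1}(F(x\mid\theta))$, where $\Phi$ is the standard normal distribution function. The idea of examining $\nabla z_\theta$ as a function of $z_\theta$ comes from \cite{Efron}.

\begin{theorem}\label{exact}
Let $\Theta$ be connected and $p\ge1$. The weight $1/z_\theta'^2$ is efficient at $\theta$ for every $\theta$ if and only if there is one diffeomorphism $g:\cX\to\R$ such that $g(X)\sim N(m(\theta),\sigma^2(\theta))$ for all $\theta$, and either $p=2$, or $p=1$ and one of $m,\sigma$ is constant.
\end{theorem}

\begin{pf}
At a given $\theta$, in the variable $z=z_\theta(x)$, we have $L=d^2/dz^2-z\,d/dz$. The Hermite polynomials belong to $\mathcal D$ and form a complete system of eigenfunctions with distinct eigenvalues. If the weight is efficient, Lemmas \ref{parts} and \ref{crit} show that the scores are polynomials in $z$. By (\ref{eig}), so are the components of $\nabla z_\theta=\nabla F/\Phi'(z)=-C^{-1}du/dz$. Thus
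$$\partial_jz_\theta(x)=\Pi_j(\theta,z_\theta(x)),$$
where $\Pi_j$ is smooth on $\Theta\times\R$ and is a polynomial in $z$ for each $\theta$.

By Baire's theorem, every nonempty open subset of $\Theta$ contains a ball on which the degrees are bounded. Suppose the largest degree of some $\Pi_j$ on such a ball is at least two, and is attained at $\theta_1$. Move from $\theta_1$ along the $j$th coordinate line, in the direction given by the sign of the leading coefficient. There are $c,\epsilon,z_0>0$ such that $dz/dt\ge cz^2$ whenever $0\le t\le\epsilon$ and $z\ge z_0$. Choose $x$ with $z_{\theta_1}(x)>\max\{z_0,1/(c\epsilon)\}$. Then $z_\theta(x)$ becomes infinite before time $\epsilon$, contrary to $F<1$.

So $\partial_z^2\Pi_j=0$ for a dense set of $\theta$, and hence for all $\theta$. Solving the resulting linear equation along paths from a fixed $\theta_*$ gives $z_\theta=\{g-m(\theta)\}/\sigma(\theta)$, with $g=z_{\theta_*}$.

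In any model of this form, $\sigma u=z\nabla m+(z^2-1)\nabla\sigma$, so $p\le2$. For $p=2$, equation (\ref{eig}) holds. For $p=1$, it holds exactly when one of $\nabla m$ and $\nabla\sigma$ vanishes. They cannot vanish together, so by connectedness efficiency everywhere means that the same one vanishes throughout.
\end{pf}

\section{Discussion}

A Box--Cox weight may lose little in a particular problem, as the numerical results of \cite{KW} suggest. With two or more parameters, however, and under (\ref{tail}), the loss is nonzero at almost every parameter value unless the data are lognormal. A better rule for the power does not remove it. In exponential families other than the transformed normal ones, neither does a larger class of transformations. To attain the bound there one must leave the single weight in (\ref{gsm}), for instance by using the separate test functions of \cite{Ebner}.

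Three questions are not settled here. We do not know whether (\ref{tail}) can be dropped from Theorem \ref{boxcox} for $2\le p\le7$; for $p\ge8$ it can, by Theorem \ref{qpar}. We do not claim that the threshold $4q+4$ is sharp. Finally, we do not know whether a regular model with $p\ge3$ can have an efficient weight at every parameter value, as the model of Theorem \ref{logistic} does for $p=2$. By Theorem \ref{expfam}, such a model could not be a full exponential family.

\end{document}
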